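\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\rr}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\CA}{\mathcal A}
\newcommand{\CB}{\mathcal B}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\CO}{\mathcal O}
\newcommand{\CT}{\mathcal T}
\newcommand{\CV}{\mathcal V}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bq}{\mathbf q}
\newcommand{\bw}{\mathbf w}
\newcommand{\half}{\tfrac12}
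\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Smooth closed-loop equilibria for deterministic time-inconsistent mean field games with logarithmic congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mean field games on the $d$-dimensional torus whose cost functional depends on the initial time. The data are smooth, the dynamics are nonlinear, control-affine and fully actuated, and the cost is quadratic in the control. We prove that a congestion cost $\kappa\log m$, with $\kappa>0$ arbitrarily small, yields a closed-loop equilibrium for every horizon and every initial distribution. The equilibrium is a pure feedback, defined and smooth at all positive times. Effort and congestion may share any smooth positive discount function, or more generally have weights related by a one-sided condition. The remaining costs and the nonlocal interaction need not be small, convex or monotone. Thus interaction with the population can replace the nondegenerate noise used in the existence theory for nonlinear time-inconsistent problems.
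\end{abstract}

\section{Introduction}
An agent whose preferences depend on the current date, for instance through hyperbolic discounting, will generally abandon a plan that she once found optimal. Following Strotz \cite{Str55}, one looks instead for a feedback from which none of her successive selves wishes to deviate. In continuous time this notion was developed by Ekeland and Lazrak \cite{EL06}, Yong \cite{Yon12}, and Bj\"ork, Khapko and Murgoci \cite{BKM17}. In a mean field game (MFG) \cite{HMC06,LL07}, the feedback must also reproduce the population distribution to which it responds.

For linear-quadratic models, affine feedbacks reduce the problem to Riccati equations, and the noise may be degenerate or absent \cite{Yon17,DL20}. Qian \cite{Qia26} recently treated time-inconsistent linear-quadratic MFGs in Hilbert spaces. That work assumes monotone weights and a uniform bound on certain nonsymmetric Riccati equations, and it verifies the bound for short horizons or weak coupling. It names games with nonlinear dynamics and costs as a further goal.

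For general nonlinear models in continuous time and space, existence proofs rely on uniformly elliptic noise. This is the setting of Mei and Zhu \cite{MZ20}, and of the theorems on relaxed equilibria by Bayraktar, Wang, Yu and Zhang \cite{BWYZ26} and Wang and Zhou \cite{WZ26}. The restriction reflects a real obstruction. L\"u, Ma and Wang \cite[Theorem 2.12]{LMW26} showed that with degenerate noise a single agent with smooth data may have no continuous equilibrium, and they introduced set-valued solutions for this reason. Their existence theorem for continuous equilibria requires ellipticity outside a set on which the state cannot move.

One might expect mean field interaction to make matters worse. We show that a local interaction, however weak, removes the obstruction. We study deterministic games on $\TT^d$ with smooth data, fully actuated control-affine dynamics and a quadratic cost of effort. Each agent also pays the congestion cost $\kappa\log m$, where $m$ is the population density at her position and $\kappa>0$. The weights of effort and congestion are related by a one-sided condition (H3). This condition holds when the two share a discount function. It also holds when congestion is undiscounted and the control weight is monotone in the initial time, as in \cite{DL20,Qia26}.

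Under these assumptions we obtain three results. First, a closed-loop equilibrium in pure strategies, smooth for $t>0$, exists in every dimension, on every horizon and for every initial probability measure. The state and terminal costs may depend on the initial time and on moments of the population in any smooth way. Second, all such equilibria satisfy bounds of every order, away from $t=0$, that do not depend on the initial distribution. Third, a weakly dense set of initial distributions admits an equilibrium that is smooth up to $t=0$. We know of no earlier global existence theorem for smooth equilibria in a general class of nonlinear deterministic time-inconsistent games. We do not prove uniqueness. Since our state space is compact and there is no noise, the result does not contain that of \cite{Qia26}.

The closest work in method concerns time-consistent first-order MFGs. Lions \cite{Lio} observed that eliminating $m$ gives a quasilinear elliptic equation in space-time. Mu\~noz \cite{Mun22} and Porretta \cite{Por23} used this equation and Bernstein's method to obtain classical solutions from smooth positive densities; see \cite{MM22,CMP23} for further results in dimension one. Time inconsistency adds a potential $W$ to the Hamilton--Jacobi equation, obtained by integrating along the unknown equilibrium flow. The direct bound on $\nabla W$ is exponential in the Hessian of the value function. So $W$ cannot be treated as smooth data, and differentiating the equation does not give a closed gradient estimate.

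Our proof rests on the fact that, for logarithmic congestion, the elliptic equation contains only the derivative of $W$ \emph{along the flow}. This derivative involves no derivative of the flow. A Volterra inversion of the discount function puts the problem in this form, and comparison with bundles of paths bounds the value function on any horizon. The doubling of variables of Ishii and Lions \cite{IL90}, with a time weight that absorbs the future effort, then bounds the gradient without differentiating the equation. The velocity turns out to be log-Lipschitz, so the flow is H\"older continuous and Schauder theory applies. This last step is modeled on Wolibner's argument for the planar Euler equations \cite{Wol33}.

Section~\ref{sec:math} formulates the game and states the main theorem. Section~\ref{sec:sys} derives the equilibrium system and its elliptic form. Section~\ref{sec:est} proves the a priori estimates, and Section~\ref{sec:exist} constructs the equilibrium.

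\section{Mathematical Formulation and Main Results}\label{sec:math}
\subsection{Notation}
Fix $T>0$ and $d\ge1$, and let $\TT^d=\rr^d/\mathbb Z^d$. Functions on $\TT^d$ are identified with periodic functions on $\rr^d$. We set
\[
\Xi:=\{(s,t):0\le t\le s\le T\},\qquad \Omega_\tau:=[\tau,T]\times\TT^d .
\]
The symbols $\nabla,\nabla^2$ denote derivatives in $x$, while $D,D^2$ denote derivatives in $Y=(t,x)$. Let $H$ and $U$ be real separable Hilbert spaces, and let $\mathbb S^+(U)$ be the set of bounded nonnegative self-adjoint operators on $U$. A map is called smooth if it is $C^\infty$, and $|\cdot|_\infty$ is the supremum norm.

\subsection{Mathematical Formulation}
The population is described by positive probability densities $m(s,\cdot)$ on $\TT^d$. Given $\varphi:\TT^d\to H$, we put
\begin{equation}\label{z}
z(s):=\int_{\TT^d}\varphi(x)m(s,x)\,dx .
\end{equation}
An agent at $(t,x)$ chooses $u\in L^2(t,T;U)$, and her state solves
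\begin{equation}\label{state}
\dot X(s)=b(s,X(s),z(s))+B(s,X(s))u(s),\qquad X(t)=x,
\end{equation}
where $B(s,x):U\to\rr^d$ is bounded and linear. Taking $m$ as given, she evaluates $u$ by
\begin{equation}\label{cost}
\begin{split}
J(t,x;u)=\int_t^T\Big[&\half\qv{R(s,t)u(s),u(s)}+f(t,s,X(s),z(s))\\
&+\kappa\beta(s,t)\log m(s,X(s))\Big]ds+h(t,X(T),z(T)).
\end{split}
\end{equation}
All four of $R:\Xi\to\mathbb S^+(U)$, $\beta:\Xi\to\rr$, $f$ and $h$ may depend on the initial time $t$.

\begin{ass}\label{ass}
The constant $\kappa$ is positive, and the following hold.
\begin{itemize}
\item[\rm(H1)] The maps $\varphi,b,B,R,\beta,f,h$ are smooth. They and each of their derivatives are bounded when $z$ ranges over a bounded set.
\item[\rm(H2)] We have $\beta(t,t)=1$, and $\beta\ge\delta$, $R\ge\delta I$, $BB^*\ge\delta I$ for some $\delta>0$.
\item[\rm(H3)] There is a smooth $S:\Xi\to\mathbb S^+(U)$ such that
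\begin{equation}\label{H3}
R(s,t)=\beta(s,t)R(s,s)-\int_t^s\beta(r,t)S(s,r)\,dr,\qquad (s,t)\in\Xi .
\end{equation}
\end{itemize}
\end{ass}

\begin{rem}
(i) If effort and congestion are discounted alike, that is, $R(s,t)=\beta(s,t)R(s,s)$, then (H3) holds with $S=0$. This covers every smooth positive normalized discount function, including the hyperbolic ones.

(ii) If $\beta(s,t)=e^{-\rho(s-t)}$, then (H3) reads $\partial_tR\ge\rho R$. For $\rho=0$ this is the monotonicity of the control weight assumed in \cite{DL20,Qia26}. Every smooth $R\ge\delta I$ satisfies it when $\rho$ is sufficiently negative.
\end{rem}

A smooth feedback $\Phi:(0,T]\times\TT^d\to U$ defines the velocity field
\[
v(s,x):=b(s,x,z(s))+B(s,x)\Phi(s,x).
\]
We denote its flow by $X(s;t,x)$, and we write $\widehat u(s)=\Phi(s,X(s;t,x))$.

\begin{definition}\label{def:eq}
Let $\Phi$ and $m$ be smooth on $(0,T]\times\TT^d$, with each $m(s,\cdot)$ a positive probability density. The pair $(\Phi,m)$ is a \emph{smooth closed-loop equilibrium} if:
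\begin{itemize}
\item[(a)] for all $(t,x)\in(0,T)\times\TT^d$ and $u\in L^2(t,T;U)$,
\begin{equation}\label{spike}
\liminf_{\e\to0^+}\frac{J(t,x;u^\e)-J(t,x;\widehat u)}{\e}\ge0,
\end{equation}
where $u^\e$ equals $u$ on $[t,t+\e)$ and follows the feedback $\Phi$ on $[t+\e,T]$;
\item[(b)] $X(s;t,\cdot)$ maps the law $m(t,x)dx$ to $m(s,x)dx$ for $0<t\le s\le T$.
\end{itemize}
Its \emph{value function} is $V(t,x):=J(t,x;\widehat u)$. It \emph{starts from} a probability measure $\pi_0$ if $m(t,x)dx\to\pi_0$ weakly as $t\to0^+$.
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with $T>0$ and $d\ge1$ arbitrary.
\begin{itemize}
\item[\rm(i)] For every probability measure $\pi_0$ on $\TT^d$ there is a smooth closed-loop equilibrium starting from $\pi_0$.
\item[\rm(ii)] There are constants $C$ and $C_{k,\tau}$, independent of the initial distribution, such that every smooth closed-loop equilibrium satisfies
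\begin{equation}\label{main1}
-\frac Ct\le V(t,x)\le C,\qquad \int_0^T\!\!\int_{\TT^d}|\Phi|^2m\,dx\,dt\le C,
\end{equation}
and, for all $k\in\mathbb N$ and $\tau\in(0,T)$,
\begin{equation}\label{main2}
\|V\|_{C^k(\Omega_\tau)}+\|\Phi\|_{C^k(\Omega_\tau)}+\|\log m\|_{C^k(\Omega_\tau)}\le C_{k,\tau}.
\end{equation}
\item[\rm(iii)] For a weakly dense set of $\pi_0$, there is an equilibrium starting from $\pi_0$ for which $\Phi$ and $\log m$ are smooth on $[0,T]\times\TT^d$ and \eqref{spike} also holds at $t=0$.
\end{itemize}
\end{theorem}

\begin{rem}
By \eqref{main1}, for almost every $y$ the path $X(\cdot\,;T,y)$ has finite energy on $(0,T]$. It therefore extends to $t=0$, and its initial point has law $\pi_0$ when $y$ has density $m(T,\cdot)$. Smoothness up to $t=0$ cannot be required in (i), because a smooth flow cannot spread an atom into a density. We do not know whether it holds for every smooth positive initial density.
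\end{rem}

Assumption~\ref{ass} is in force from now on. Unless stated otherwise, $C$ depends only on $d,T,\kappa,\delta$ and on bounds for finitely many derivatives of the data, including $S$.

\section{The Equilibrium System}\label{sec:sys}
\subsection{Inversion of the Discount Function}
We first construct an operator that annihilates the discount function. It will remove the future values of $\log m$ from the equation for $V$.

\begin{lem}\label{lem:volt}
There are smooth functions $\lambda$ on $[0,T]$ and $\nu$ on $\Xi$ such that the operators
\[
\CL_sy(t):=-y'(t)+\lambda(t)y(t)-\int_t^s\nu(r,t)y(r)\,dr,\qquad t\le s,
\]
satisfy $\CL_s\beta(s,\cdot)=0$ and $\CL_sR(s,\cdot)=-S(s,\cdot)$. The functions $\lambda,\nu$ depend continuously on $\beta$ in $C^\infty$ and vanish if $\beta\equiv1$. Moreover, if $\ell(t,r)$ and $\partial_t\ell(t,r)$ are continuous, then
\begin{equation}\label{fubini}
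\CL_s\Big[\int_\cdot^s\ell(\cdot,r)\,dr\Big](t)=\ell(t,t)+\int_t^s[\CL_r\ell(\cdot,r)](t)\,dr .
\end{equation}
\end{lem}
\begin{proof}
Put $\lambda(t):=\partial_t\beta(s,t)|_{s=t}$ and $\varrho(s,t):=-\partial_t\beta(s,t)+\lambda(t)\beta(s,t)$, so that $\varrho(t,t)=0$. The Volterra equation of the second kind
\[
\nu(s,t)+\int_t^s\partial_s\beta(s,r)\nu(r,t)\,dr=\partial_s\varrho(s,t)
\]
has a unique smooth solution, which depends continuously on $\beta$. Integrating in $s$ gives $\int_t^s\nu(r,t)\beta(s,r)dr=\varrho(s,t)$, which is $\CL_s\beta(s,\cdot)=0$. Formula \eqref{fubini} follows from Fubini's theorem. Applying it to \eqref{H3} gives $\CL_sR(s,\cdot)=-S(s,\cdot)$.
\end{proof}

\subsection{Characterization of Equilibria}
Define the smooth functions
\[
\tilde f(t,s,x,z):=[\CL_sf(\cdot,s,x,z)](t),\qquad \tilde h(t,x,z):=[\CL_Th(\cdot,x,z)](t),
\]
the uniformly positive definite matrix $a(t,x):=B(t,x)R(t,t)^{-1}B(t,x)^*$, and the Hamiltonian
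\[
\CH(t,x,z,p):=\half a(t,x)p\cdot p-b(t,x,z)\cdot p-f(t,t,x,z).
\]
Given any $V\in C^2$ and any $H$-valued $z\in C^1$, we set
\begin{equation}\label{feedback}
\Phi:=-R(t,t)^{-1}B^*\nabla V,\qquad v:=b+B\Phi=-\CH_p(t,x,z(t),\nabla V),
\end{equation}
and let $X$ be the flow of $v$. We also define
\begin{align}
\Gamma(t,s,y)&:=\nu(s,t)V(s,y)+\tilde f(t,s,y,z(s))-\half\qv{S(s,t)\Phi(s,y),\Phi(s,y)},\notag\\
W(t,x)&:=\int_t^T\Gamma(t,s,X(s;t,x))\,ds+\tilde h(t,X(T;t,x),z(T)).\label{W}
\end{align}
The equilibrium system is
\begin{equation}\label{sys}
\begin{cases}
-\partial_tV+\CH(t,x,z(t),\nabla V)+\lambda V=\kappa\log m+W,\\
\partial_tm+\dv(mv)=0,\\
V(T,x)=h(T,x,z(T)),
\end{cases}
\end{equation}
where $z$ is given by \eqref{z}. For $I=(0,T]$ or $I=[0,T]$, a \emph{solution on $I$} is a pair $V\in C^2(I\times\TT^d)$, $m\in C^1(I\times\TT^d)$ satisfying \eqref{sys}, with each $m(t,\cdot)$ a positive probability density. For a solution we have
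\begin{equation}\label{zdot}
\dot z(t)=\int_{\TT^d}(v\cdot\nabla\varphi)(t,X(t;T,y))\,m(T,y)\,dy .
\end{equation}

\begin{prop}\label{prop:char}
Every solution of \eqref{sys} satisfies $V(t,x)=J(t,x;\widehat u)$. If a solution on $I$ is smooth, then $(\Phi,m)$ is a smooth closed-loop equilibrium, and \eqref{spike} holds for all $t\in I\setminus\{T\}$. Conversely, every smooth closed-loop equilibrium satisfies \eqref{feedback}, and $(V,m)$ solves \eqref{sys} on $(0,T]$.
\end{prop}
\begin{proof}
Fix a trajectory $X(\cdot)$ of $v$ and put $y(t):=J(t,X(t);\widehat u)$. By Lemma~\ref{lem:volt},
\begin{equation}\label{Ly}
\begin{split}
\CL_Ty(t)={}&\half\qv{R(t,t)\Phi,\Phi}+f(t,t,X(t),z(t))+\kappa\log m(t,X(t))\\
&+\int_t^T\big[\tilde f(t,s,X(s),z(s))-\half\qv{S(s,t)\Phi,\Phi}\big]ds+\tilde h(t,X(T),z(T)),
\end{split}
\end{equation}
with $\Phi$ evaluated along the trajectory. If \eqref{feedback} holds, then $\qv{R(t,t)\Phi,\Phi}=a\nabla V\cdot\nabla V$ and
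\[
-\frac d{dt}V(t,X(t))=-\partial_tV-b\cdot\nabla V+a\nabla V\cdot\nabla V .
\]
In that case the first equation of \eqref{sys} says exactly that $t\mapsto V(t,X(t))$ satisfies \eqref{Ly} on every trajectory. By Gronwall's inequality, $y$ is determined by $\CL_Ty$ and $y(T)$. This proves the first claim.

For the other claims we use the usual spike computation; compare \cite[Section 6]{Qia26}. Let $(\Phi,m)$ be smooth. Let $\CV(t,s,x)$ be the cost on $[s,T]$ of following $\Phi$ from $(s,x)$, computed with the weights of time $t$. This function is smooth, and $\CV(t,t,x)=J(t,x;\widehat u)=V(t,x)$. Differentiating $\CV(t,s,X^\e(s))$ along the state $X^\e$ driven by $u^\e$, we obtain
\begin{equation}\label{Jdiff}
J(t,x;u^\e)-J(t,x;\widehat u)=\int_t^{t+\e}\big[\half\qv{R(s,t)(u-\Phi),u-\Phi}+\qv{\mu,u-\Phi}\big]ds,
\end{equation}
where $\mu:=R(s,t)\Phi+B^*\nabla\CV(t,s,\cdot)$, and $\mu,\Phi$ are evaluated at $(s,X^\e(s))$.

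If \eqref{feedback} holds, then $|\mu|=O(s-t)$. Hence \eqref{Jdiff} is bounded below by $-O(\e^3)$, and \eqref{spike} follows. Conversely, \eqref{spike} for all constant controls forces $\mu=0$ at $s=t$. This is \eqref{feedback}, and \eqref{Ly} then gives the first equation of \eqref{sys}. Finally, the continuity equation is equivalent to Definition~\ref{def:eq}(b).
\end{proof}

\subsection{Elliptic Reformulation}
Evaluate the derivatives of $\CH$ at $(t,x,z(t),p)$ and define
\begin{gather*}
\be(Y,p):=(1,-\CH_p)\in\rr^{1+d},\qquad
\CA(Y,p):=\be\otimes\be+\kappa\begin{pmatrix}0&0\\0&a\end{pmatrix},\\
F(Y,p):=\CH_t+\CH_z\dot z-(\CH_x+\lambda p)\cdot\CH_p-\kappa\tr\CH_{xp}.
\end{gather*}
Put $Z:=(\partial_t+v\cdot\nabla)W-\lambda'V$. The point $X(s;t,x)$ does not change when $(t,x)$ moves along the flow. Therefore
\begin{equation}\label{Z}
Z=-\lambda'V-\Gamma(t,t,x)+\int_t^T(\partial_t\Gamma)(t,s,X(s;t,x))\,ds+(\partial_t\tilde h)(t,X(T;t,x),z(T)).
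\end{equation}
Here $\partial_t$ acts only on the first argument, and thus only on the data. In particular, $Z$ contains no derivative of the flow.

\begin{lem}\label{lem:ell}
Let $V\in C^2$ and $z\in C^1$, and put $Q:=-\partial_tV+\CH(t,x,z,\nabla V)+\lambda V-W$. Then $e^{Q/\kappa}$ solves the continuity equation with velocity $v$ if and only if
\begin{equation}\label{ell}
\tr\big(\CA(Y,\nabla V)D^2V\big)=\lambda\partial_tV+F(Y,\nabla V)-Z .
\end{equation}
In particular, every solution of \eqref{sys} satisfies \eqref{ell}.
\end{lem}
\begin{proof}
The function $Q$ is $C^1$, and the continuity equation reads $(\partial_t+v\cdot\nabla)Q+\kappa\dv v=0$. Since $\CH_p=-v$, we have
\begin{align*}
(\partial_t+v\cdot\nabla)Q&=-D^2V[\be,\be]+\CH_t+\CH_z\dot z+\CH_x\cdot v+\lambda(\partial_tV+v\cdot\nabla V)-Z,\\
\dv v&=-\tr(a\nabla^2V)-\tr\CH_{xp}.
\end{align*}
Adding $\kappa$ times the second line to the first proves the lemma.
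\end{proof}

\begin{rem}
This explains the role of congestion. If $\kappa=0$, the first equation of \eqref{sys} prescribes $\partial_tV(T,\cdot)$ as well as $V(T,\cdot)$. One then faces a Cauchy problem for the degenerate elliptic equation \eqref{ell}. If $\kappa>0$, this second terminal condition merely defines $m(T,\cdot)$. Its place is taken by a condition at $t=0$, and the equation becomes elliptic.
\end{rem}

\section{A Priori Estimates}\label{sec:est}
\subsection{Uniform Boundedness Estimates}
The next proposition is the only place where the sign of $S$ is used. Averaging over a bundle of paths is a known device for time-consistent first-order MFGs; see \cite{Car15,OPS19}.

\begin{prop}\label{prop:sup}
Every solution on $(0,T]$ satisfies \eqref{main1}. A solution on $[0,T]$ also satisfies
\begin{equation}\label{sup0}
-C\le\int_{\TT^d}V(0,x)m(0,x)\,dx\le\max V(0,\cdot)\le C,\qquad |V|_\infty\le C\big(1+\osc V(0,\cdot)\big).
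\end{equation}
\end{prop}
\begin{proof}
Put $N(t):=|V(t,\cdot)|_\infty$ and $\mathcal I(\tau):=\int_\tau^T(r-\tau)N(r)dr$, with $\mathcal I(\tau)=0$ for $\tau\ge T$. The function $\mathcal I$ is nonincreasing, and it is finite for $\tau>0$.

\smallskip\noindent\textbf{Step 1.}
Integrate $V(\tau,x)=J(\tau,x;\widehat u)$ against $m(\tau,\cdot)$. Since $\beta>0$ and $\int m\log m\,dx\ge0$,
\begin{equation}\label{energy}
\max V(\tau,\cdot)\ge\int_{\TT^d}V(\tau,x)m(\tau,x)\,dx\ge\frac\delta2\int_\tau^T\!\!\int_{\TT^d}|\Phi|^2m\,dx\,ds-C .
\end{equation}

\noindent\textbf{Step 2.}
Since $S\ge0$, we have $W(s,\cdot)\le C+C\int_s^TN(r)dr$. Also, $-\CH(s,x,z(s),p)-\xi\cdot p\le C(1+|\xi|^2)$ for all $\xi,p\in\rr^d$. Hence, along any Lipschitz path $\gamma$,
\begin{equation}\label{subsol}
-\frac d{ds}V(s,\gamma(s))+\lambda(s)V(s,\gamma(s))\le\kappa\log m(s,\gamma(s))+C\Big(1+|\dot\gamma(s)|^2+\int_s^TN(r)dr\Big).
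\end{equation}
Fix $\tau<t\le T$ and $x,x'\in[0,1]^d$. For $y\in[0,1]^d$ consider the path
\[
\gamma_y(s):=x+\frac{s-\tau}{t-\tau}(x'-x)+\rho(s)y,\qquad\rho(s):=\frac{\min(s-\tau,\,t-s)}{T},\qquad s\in[\tau,t].
\]
As $\rho\le1$, Jensen's inequality gives
\[
\int_{[0,1]^d}\log m(s,\gamma_y(s))\,dy\le\log\int_{[0,1]^d}m(s,\gamma_y(s))\,dy\le-d\log\rho(s).
\]
The integral of the right-hand side over $(\tau,t)$ is at most $C$. Multiply \eqref{subsol} by $E(s):=\exp(-\int_0^s\lambda)$ and integrate in $s$ and $y$. This yields
\begin{equation}\label{bundle}
E(\tau)V(\tau,x)-E(t)V(t,x')\le C\Big(1+\frac{|x-x'|^2}{t-\tau}+\mathcal I(\tau)\Big).
\end{equation}

\noindent\textbf{Step 3.}
Taking $t=T$ and $x'=x$ in \eqref{bundle} gives $V(\tau,\cdot)\le C(1+\mathcal I(\tau))$. Taking instead for $x$ a maximum point of $V(\tau,\cdot)$ and using \eqref{energy} gives a lower bound for $V(t,\cdot)$. Thus, for some constant $C_0$,
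\begin{equation}\label{Nt}
N(t)\le C_0\Big(\frac1{t-\tau}+\mathcal I(\tau)\Big),\qquad 0<\tau<t\le T .
\end{equation}
Choose $\eta>0$ with $4C_0\eta^2=1$. In the integral defining $\mathcal I(\tau)$, use \eqref{Nt} for $r\le\tau+2\eta$, and use $r-\tau\le2(r-\tau-\eta)$ for larger $r$. We find
\[
\mathcal I(\tau)\le2C_0\eta+\half\mathcal I(\tau)+2\mathcal I(\tau+\eta).
\]
So $\mathcal I(\tau)\le4C_0\eta+4\mathcal I(\tau+\eta)$. After at most $\lceil T/\eta\rceil$ iterations, we get $\mathcal I(\tau)\le C$ for all $\tau>0$. Hence $V\le C$. Letting $\tau\to0$ in \eqref{Nt} and \eqref{energy} gives the rest of \eqref{main1}.

For a solution on $[0,T]$, the first part of \eqref{sup0} is \eqref{energy} at $\tau=0$ together with $V\le C$. The second part follows from \eqref{bundle} with $\tau=0$ and $x=x'$.
\end{proof}

The remaining estimates are needed in two cases, which we treat together.
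\begin{itemize}
\item[(I)] $(V,m)$ is a solution on $(0,T]$ and $0<\tau\le T/2$. Constants may also depend on $\tau$.
\item[(II)] $(V,m)$ is a solution on $[0,T]$, $V(0,\cdot)$ is smooth, and $\tau=0$. Constants may also depend on finitely many $C^k$ norms of $\nabla V(0,\cdot)$.
\end{itemize}
By the \emph{faces} we mean $\{t=T\}$ in case (I), and $\{t=0\}$ and $\{t=T\}$ in case (II). By Proposition~\ref{prop:sup}, $|V|\le C$ on $\Omega_\tau$, and the restriction of $V$ to a face is bounded in every $C^k$. In case (I) the number $\tau$ is arbitrary, so an estimate already proved may always be used on $\Omega_{\tau/2}$.

\subsection{Gradient Estimates}
\begin{prop}\label{prop:grad}
In cases {\rm(I)} and {\rm(II)}, we have $|DV|\le C$ on $\Omega_\tau$.
\end{prop}
\begin{proof}
We double the variables twice, first in space and then in space-time. Step 1 contains the computations common to both.

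\smallskip\noindent\textbf{Step 1 (The test function).}
Let $N\ge1$ bound $|V|$ on $\Omega_\tau$, and let $k,K\ge1$ be parameters. In this proof $C$ is independent of $k$ and $K$, while $C'$ may depend on them. Put
\[
\psi(\eta):=\int_0^\eta e^{k\sigma+\sqrt\sigma}\,d\sigma,\qquad\omega:=\psi^{-1}.
\]
Then $\psi(\eta)\ge\eta+\frac23\eta^{3/2}$, $0<\omega'\le1$ and $\omega''\le-k(\omega')^2$. Let $\chi(t):=(t-\tau)^2e^{Kt}$ in case (I) and $\chi(t):=e^{Kt}$ in case (II). For $Y=(t,x)$ and $Y'=(t',x')$ in $[\tau,T]\times\rr^d$, write $\zeta:=\chi(t)\chi(t')$ and define
\begin{equation}\label{Lambda}
\Lambda:=\sup_{Y\ne Y'}\ \zeta\,\frac{\psi(|V(Y)-V(Y')|)}{|Y-Y'|}.
\end{equation}
In Step 2 the supremum is restricted to $t=t'$, and in Step 3 it is unrestricted.

As $|Y-Y'|\to0$, the upper limit of the quotient is $\Lambda_0:=\max\chi^2|\nabla V|$ in the restricted case, and $\Lambda_0:=\max\chi^2|DV|$ in the unrestricted case. Our aim is to bound $\Lambda_0$, so we may assume $\Lambda_0>0$. Then $\Lambda>\Lambda_0$. Indeed, start at a point where $\Lambda_0$ is attained and move a distance $r$ along the relevant gradient or its opposite, staying in the slab. Since $V\in C^2$, the quotient is at least $\Lambda_0+c\sqrt r-O(r)$ with $c>0$.

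The quotient tends to zero as $|Y-Y'|\to\infty$. By periodicity, the supremum is therefore attained at a pair with
\[
r:=|Y-Y'|>0,\qquad\zeta>0,\qquad V(Y)>V(Y').
\]
Fix this pair and set $\bn:=(Y-Y')/r$, $M:=\Lambda/\zeta$ and $P:=M\omega'(Mr)$. Concavity of $\omega$ gives
\begin{equation}\label{Pr}
Pr\le\omega(Mr)=V(Y)-V(Y')\le2N,\qquad P\le M\le\psi'(2N)P .
\end{equation}
It suffices to bound either $\Lambda$ or $P$, so we assume $\Lambda\ge1$ and $P\ge1$.

Suppose that neither point lies on a face. The function
\[
V(Y)-V(Y')-\Psi(Y,Y'),\qquad\Psi:=\omega\big(\Lambda|Y-Y'|/\zeta\big),
\]
has an interior maximum at our pair, within the class of pairs considered. Move $Y$ and $Y'$ along straight lines with velocities $\bq,\bq'\in\rr^{1+d}$. We require their time components to be bounded by $C$, and to be equal in the restricted case. Let $\bw:=\bq-\bq'$, let $\bw^\perp$ be its component orthogonal to $\bn$, and let dots denote derivatives along this motion.

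Put $g:=1/\zeta$. Since $\zeta^{-1}\le M\le C'P$, the definition of $\chi$ gives
\[
|\dot g/g|^2+|\ddot g/g|\le C'\zeta^{-1}\le C'P.
\]
Moreover,
\[
\dot\Psi=P\,\bn\cdot\bw+Pr\frac{\dot g}g,\qquad
\ddot\Psi\le-k\dot\Psi^2+P\frac{|\bw^\perp|^2}r+2P\,\bn\cdot\bw\,\frac{\dot g}g+Pr\frac{\ddot g}g .
\]
The first-order conditions at the maximum now yield
\begin{equation}\label{first}
\nabla V(Y)=\nabla V(Y')=:p,\qquad|p|\le P,\qquad|\partial_tV(Y)-\partial_tV(Y')|\le C'P^{1/2}.
\end{equation}
The second-order condition yields
\begin{equation}\label{second}
D^2V(Y)[\bq,\bq]-D^2V(Y')[\bq',\bq']\le-\frac k2P^2(\bn\cdot\bw)^2+P\frac{|\bw^\perp|^2}r+C'(1+|\bw|)P^{3/2}.
\end{equation}
Denote by $\Delta$ the left-hand side of \eqref{ell} at $Y$ minus its value at $Y'$. We shall bound $\Delta$ from above by \eqref{second}, and from below by the equation.

\smallskip\noindent\textbf{Step 2 (The spatial gradient).}
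Restrict \eqref{Lambda} to $t=t'$. If the pair lies on a face, then $V(Y)-V(Y')\le Cr$, and \eqref{Pr} gives $P\le C$. Suppose it does not.

Write $\kappa a=c_0I+\Sigma^2$, where $c_0>0$ and $\Sigma$ is symmetric, positive definite and Lipschitz. Let $\Sigma_j$ be the columns of $\Sigma$, and complete $\bn$ to an orthonormal basis $\bn,\bn_2,\dots,\bn_d$ of the spatial directions. Then $\Delta$ is the sum of the left-hand sides of \eqref{second} for the pairs
\[
(\be(Y,p),\be(Y',p)),\qquad(\Sigma_j(Y),\Sigma_j(Y')),\qquad\sqrt{c_0}\,(\bn,-\bn),\qquad\sqrt{c_0}\,(\bn_i,\bn_i).
\]
For the first two kinds, $|\bw|\le CPr\le C$, so $P|\bw^\perp|^2/r\le CP^3r\le CP^2$ by \eqref{Pr}. For the last two kinds, $\bw^\perp=0$. Hence
\begin{equation}\label{upper}
\Delta\le(C-2c_0k)P^2+C'P^{3/2}.
\end{equation}

For the lower bound, the inequality $\Lambda\ge\Lambda_0$ gives
\[
|\nabla V(s,\cdot)|_\infty\le\Lambda\chi(s)^{-2}\le Me^{-2K(s-t)},\qquad t\le s\le T .
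\]
Thus $|\dot z(t)|\le CM\le C'P$ by \eqref{zdot}. By \eqref{Z}, at both $Y$ and $Y'$,
\[
|Z|\le C\Big(1+|p|^2+\int_t^T|\nabla V(s,\cdot)|_\infty^2\,ds\Big)\le CP^2+\frac{C\psi'(2N)^2}{K}P^2 .
\]
Since $\CH$ is quadratic in $p$ and $\CH_z$ is affine in $p$,
\[
|F(Y,p)-F(Y',p)|\le Cr\big(P^3+|\dot z(t)|P\big)\le CP^2+C'P .
\]
Combining these bounds with \eqref{ell}, \eqref{first} and \eqref{upper}, we obtain
\[
2c_0kP^2\le C_1P^2+\frac{C_1\psi'(2N)^2}{K}P^2+C'P^{3/2},
\]
where $C_1$ is independent of $k$ and $K$. First choose $k$ with $2c_0k\ge C_1+2$. This fixes $\psi$. Then choose $K\ge C_1\psi'(2N)^2$. It follows that $P^2\le C'P^{3/2}$, so $P$ and $\Lambda$ are bounded. This bounds $\nabla V$ on $\Omega_{2\tau}$. Replacing $\tau$ by $\tau/2$ gives the bound on $\Omega_\tau$.

\smallskip\noindent\textbf{Step 3 (The time derivative).}
Now $\nabla V$, $\dot z$, $F$ and $Z$ are bounded on $\Omega_\tau$. For $\bq=(q_0,q)$ we have
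\[
\CA\bq\cdot\bq=(q_0-\CH_p\cdot q)^2+\kappa\,aq\cdot q.
\]
So, for bounded $p$, the matrix $\CA(Y,p)$ is uniformly positive definite and Lipschitz in $Y$.

The operator $\tr(\CA D^2)-\lambda\partial_t$ maps $V-V(T,\cdot)$ to a bounded function. Since $\CA_{00}=1$, it maps $1-e^{-(|\lambda|_\infty+1)(T-t)}$ to a function bounded above by a negative constant. The maximum principle on $\Omega_\tau$ gives $|V(t,x)-V(T,x)|\le C(T-t)$. In case (II), the same argument gives $|V(t,x)-V(0,x)|\le Ct$.

Take the unrestricted supremum in \eqref{Lambda}, with $k=K=1$. If $Y$ or $Y'$ lies on a face, these barriers give $V(Y)-V(Y')\le Cr$, and hence $P\le C$. Otherwise write $\CA(\cdot,p)=c_0I+\Sigma^2$ on $\rr^{1+d}$, with a new $c_0>0$ and a Lipschitz symmetric $\Sigma$. Complete $\bn$ to an orthonormal basis of $\rr^{1+d}$ and sum \eqref{second} over the last three kinds of pairs listed in Step 2. This gives $\Delta\le-2c_0P^2+CP^{3/2}$. On the other hand, \eqref{ell} and \eqref{first} give $\Delta\ge-CP^{1/2}$. So $P\le C$, and we conclude as in Step 2.
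\end{proof}

\subsection{Higher-Order Estimates}
We use the H\"older gradient estimate of Ladyzhenskaya and Ural'tseva in its local form \cite[Sections 13.3 and 13.4]{GT01}. Let $V\in C^2$ solve $\tr(\CA(Y,DV)D^2V)=G$ in a ball, or in a half ball with $C^2$ Dirichlet data on the flat part. Suppose that $V$, $DV$ and $G$ are bounded, and that $\CA$ is uniformly positive definite and bounded in $C^1$ for gradients of that size. Then $DV$ is bounded in $C^\alpha$ on the concentric ball or half ball of half the radius. The bound and $\alpha>0$ depend only on the quantities just listed, the radius and the dimension.

A H\"older velocity field does not give a modulus of continuity for its flow, so this estimate alone does not control the continuity of $Z$. We improve it to a log-Lipschitz estimate by a standard dyadic argument.

\begin{prop}\label{prop:high}
In cases {\rm(I)} and {\rm(II)}, $V$ and $m$ are smooth on $\Omega_\tau$. For each $k$, the $C^k(\Omega_\tau)$ norms of $V$, $\Phi$ and $\log m$ are bounded by a constant $C_k$.
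\end{prop}
\begin{proof}
\textbf{Step 1 (Log-Lipschitz velocity).}
By Proposition~\ref{prop:grad}, the right-hand side of \eqref{ell} is bounded. By the quoted estimate, $A(Y):=\CA(Y,\nabla V(Y))$ is bounded in $C^\alpha$. Subtract from $V$ a function bounded in $C^2$ so that the difference $\tilde V$ vanishes on the faces. Then $|\tr(AD^2\tilde V)|\le C$.

Fix $Y_0\in[\tau,T]\times\rr^d$. Let $\rho_j:=2^{-j}\rho_0$, where $\rho_0=\tau/2$ in case (I) and $\rho_0=T/4$ in case (II). On the convex set $\CO_j:=\{|Y-Y_0|<\rho_j,\ 0<t<T\}$, solve
\[
\tr(AD^2V_j)=0\ \text{ in }\CO_j,\qquad V_j=\tilde V\ \text{ on }\partial\CO_j;
\]
see \cite[Theorem 6.13 and Lemma 6.18]{GT01}. The maximum principle gives $|\tilde V-V_j|\le C\rho_j^2$. All these functions vanish on the faces. The interior and flat-boundary $W^{2,p}$ and Schauder estimates \cite[Chapters 6 and 9]{GT01}, rescaled to unit size, therefore give
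\[
|D(\tilde V-V_j)|\le C\rho_j\ \text{ in }\CO_{j+1},\qquad|D^2(V_{j+1}-V_j)|\le C\ \text{ in }\CO_{j+2},
\]
and $|D^2V_0|\le C$ in $\CO_1$. Summing, we get $|D^2V_j|\le C(j+1)$ in $\CO_{j+1}$. So the oscillation of $D\tilde V$ on $\CO_{j+1}$ is at most $C(j+1)\rho_j$. Consequently
\begin{equation}\label{loglip}
|DV(Y)-DV(Y')|\le C|Y-Y'|\big(1+\big|\log|Y-Y'|\big|\big)\quad\text{on }[\tau,T]\times\rr^d,
\end{equation}
and $v$ has the same modulus of continuity.

\smallskip\noindent\textbf{Step 2 (H\"older flow).}
By \eqref{loglip}, the distance $\varrho(s)$ between two trajectories satisfies $|\dot\varrho|\le C\varrho(1+|\log\varrho|)$. Integrating this inequality gives $\gamma_0\in(0,1)$, with the same dependence as $C$, such that
\[
|X(s;t,x)-X(s;t,x')|\le C|x-x'|^{\gamma_0},\qquad|x-x'|\le1,\quad s,t\in[\tau,T].
\]
Since $v$ is bounded, the flow is H\"older continuous in all of $(s,t,x)$. By \eqref{Z} and \eqref{zdot}, $Z$ and $\dot z$ are bounded in $C^\gamma$ for some $\gamma\in(0,1)$. Thus the coefficients and the right-hand side of \eqref{ell} are bounded in $C^\gamma$. Schauder theory bounds $V$ in $C^{2,\gamma}(\Omega_\tau)$.

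\smallskip\noindent\textbf{Step 3 (Induction).}
Suppose that $V$ is bounded in $C^{k+1,\gamma}$ and $z$ in $C^{k,\gamma}$, for some $k\ge1$. Then $v$ and its flow are bounded in $C^{k,\gamma}$. By \eqref{W}, \eqref{zdot} and \eqref{Z}, so are $W$, $\dot z$ and $Z$. Schauder theory applied to \eqref{ell} bounds $V$ in $C^{k+2,\gamma}$. This proves the estimates for $V$. Those for $\Phi$ and $\log m$ follow from \eqref{feedback} and the first equation of \eqref{sys}.
\end{proof}

\section{Existence of Closed-loop Equilibrium Strategy}\label{sec:exist}
We do not iterate a best-response map, since the problem of one agent facing a prescribed $m$ need not have a smooth equilibrium. We solve the coupled system at once, and impose the initial distribution through a penalty. Let $G$ be the heat kernel of $\TT^d$ at time one. It is smooth and has positive Fourier coefficients.

\begin{prop}\label{prop:pen}
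For every probability measure $\pi_0$ and every $n\ge1$, the system \eqref{sys} has a smooth solution on $[0,T]$ such that
\begin{equation}\label{pen}
V(0,\cdot)-n\,G*\big(\pi_0-m(0,\cdot)\big)\quad\text{is constant.}
\end{equation}
\end{prop}
\begin{proof}
We apply the Leray--Schauder theorem \cite[Theorem 11.6]{GT01}. It states the following. Let $\CB$ be a Banach space, and let $\CT:\CB\times[0,1]\to\CB$ be continuous and compact with $\CT(\cdot,0)=0$. If the fixed points of all the maps $\CT(\cdot,\sigma)$ form a bounded set, then $\CT(\cdot,1)$ has a fixed point.

\smallskip\noindent\textbf{Step 1 (A path of games).}
Replace $U,B,R,S$ by $U\times\rr^d$, $(B,0)$, $R\oplus\beta I$, $S\oplus0$. This does not change \eqref{sys}. Keep $R(s,s)$ fixed, define $R(s,t)$ by \eqref{H3}, and deform the data in three stages:
\begin{itemize}
\item[(a)] scale $b,f,h,S$ to zero;
\item[(b)] move $\beta$ linearly to $1$;
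\item[(c)] move $(B,0)$ linearly to $(0,I)$.
\end{itemize}
In stage (a), the control weight is a convex combination of $R(s,t)$ and $\beta(s,t)R(s,s)$. Hence Assumption~\ref{ass} holds along the whole path, with uniform constants. Parametrize the path by $\sigma\in[0,1]$, with the original game at $\sigma=1$. At $\sigma=0$ we have $\CH=|p|^2/2$ and $\lambda=F=W=Z=h=0$. Below, all data are those of the game $\sigma$.

\smallskip\noindent\textbf{Step 2 (The map).}
Let $\CB:=C^2(\Omega_0)\times C(\TT^d)$. Given $(w,q)\in\CB$, put $\mu_0:=e^q/\int e^q\,dx$. The equations
\[
\partial_sX=b(s,X,z(s))-(a\nabla w)(s,X),\qquad z(s)=\int_{\TT^d}\varphi(X(s;0,x))\mu_0(x)\,dx
\]
form a Lipschitz differential equation for $X(s;0,\cdot)-\mathrm{id}$ in $C(\TT^d;\rr^d)$. They therefore determine $z$ and the flow uniquely. The function $z$ is $C^1$, so the velocity and the flow are $C^1$, and then $z\in C^2$.

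Compute $\CA,F,W,Z$ from $(w,z)$, and let $V\in C^{2,1/2}(\Omega_0)$ be the unique solution of the linear Dirichlet problem
\[
\begin{cases}
\tr\big(\CA(Y,\nabla w)D^2V\big)=\lambda\partial_tw+F(Y,\nabla w)-Z,\\
V(0,\cdot)=\sigma n\,G*(\pi_0-\mu_0),\qquad V(T,\cdot)=h(T,\cdot,z(T)).
\end{cases}
\]
Let $\bar q$ be the function $\kappa^{-1}[-\partial_tV+\CH(t,x,z,\nabla V)+\lambda V-W]$ at $t=0$, minus its mean over $\TT^d$. Define $\CT(w,q,\sigma):=(V,\bar q)$. Then $\CT(\cdot,0)=0$.

On bounded subsets of $\CB\times[0,1]$, the coefficients, the right-hand side and $W$ are bounded in $C^1$. They depend continuously on $(w,q,\sigma)$ in the supremum norm, hence in $C^{1/2}$ by interpolation. The boundary data are bounded and continuous with values in $C^3$. By the Schauder estimates, $\CT$ is continuous and maps bounded sets to bounded subsets of $C^{2,1/2}\times C^1$. So $\CT$ is compact.

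\smallskip\noindent\textbf{Step 3 (Fixed points).}
Let $(V,q)=\CT(V,q,\sigma)$. Then \eqref{ell} holds. By Lemma~\ref{lem:ell}, $e^{Q/\kappa}$ solves the continuity equation, and at $t=0$ it is a constant multiple of $\mu_0$. Hence, for some $c\in\rr$, the function $m:=e^{(Q-c)/\kappa}$ is the image of $\mu_0$ under the flow. In particular, \eqref{z} holds.

Put $\theta(t):=\int_t^T\beta(s,t)ds$. Then $\theta(T)=0$, $\theta(0)\ge1/C$, and $\CL_T\theta=1$ by \eqref{fubini}. Replacing $V$ by $\bar V:=V-c\theta$ leaves the flow unchanged and replaces $Q$ by $Q-c$. So $(\bar V,m)$ solves \eqref{sys} on $[0,T]$, and
\[
\bar V(0,\cdot)=\sigma n\,G*\big(\pi_0-m(0,\cdot)\big)-c\,\theta(0).
\]
Since $\pi_0$ and $m(0,\cdot)$ have mass one, the first term on the right is bounded in each $C^k$ by a constant times $n$. By \eqref{sup0}, $|c|\le Cn$. Proposition~\ref{prop:high}, in case (II), shows that $\bar V$ and $\log m$ are smooth, with bounds that depend on $n$ but not on $\sigma$ or on the fixed point. As $q$ is $\log m(0,\cdot)$ minus its mean, the fixed points form a bounded set.

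Thus $\CT(\cdot,1)$ has a fixed point, and the associated pair $(\bar V,m)$ is the required solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Propositions~\ref{prop:char}, \ref{prop:sup} and \ref{prop:high}.

Fix $\pi_0$, and let $(V_n,m_n)$ be given by Proposition~\ref{prop:pen}. Integrate \eqref{pen} against $\pi_0-m_n(0,\cdot)$, which has total mass zero. In terms of Fourier coefficients, \eqref{sup0} gives
\[
n\sum_{j\in\mathbb Z^d}\widehat G(j)\,\big|\widehat{\pi}_0(j)-\widehat{m}_n(0,j)\big|^2=\int_{\TT^d}V_n(0,x)\,\pi_0(dx)-\int_{\TT^d}V_n(0,x)m_n(0,x)\,dx\le C,
\]
with $C$ independent of $n$. Since every $\widehat G(j)$ is positive, $m_n(0,x)dx\to\pi_0$ weakly. By Proposition~\ref{prop:char}, each $(\Phi_n,m_n)$ is an equilibrium that is smooth up to $t=0$ and satisfies \eqref{spike} there. This proves (iii).

The bounds of case (I) do not depend on $n$. Hence a subsequence of $(V_n,\log m_n)$ converges in $C^k(\Omega_\tau)$, for all $k$ and all $\tau>0$, to a limit $(V,\log m)$. The moments $z_n$, the flows and the potentials $W_n$ converge as well. So $(V,m)$ is a smooth solution of \eqref{sys} on $(0,T]$, and it defines a smooth closed-loop equilibrium by Proposition~\ref{prop:char}.

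It remains to identify the initial distribution. For $\phi\in C^1(\TT^d)$, the continuity equation and \eqref{main1} give
\[
\Big|\int_{\TT^d}\phi(x)\big(m_n(t,x)-m_n(0,x)\big)dx\Big|\le C|\nabla\phi|_\infty\int_0^t\!\!\int_{\TT^d}(1+|\Phi_n|)m_n\,dx\,ds\le C|\nabla\phi|_\infty\sqrt t .
\]
Letting $n\to\infty$ and then $t\to0^+$ shows that the equilibrium starts from $\pi_0$. This proves (i).
\end{proof}

\end{document}
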